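\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{Th}{Theorem}
\newtheorem{Cor}[Th]{Corollary}
\newtheorem{Lem}[Th]{Lemma}
\theoremstyle{definition}
\newtheorem{Def}[Th]{Definition}
\newcommand{\X}{\mathcal X}\newcommand{\Y}{\mathcal Y}\newcommand{\F}{\mathcal F}
\newcommand{\E}{\mathbb E}\newcommand{\Z}{\mathbb Z}\newcommand{\PP}{\mathbf P}
\newcommand{\M}{\mathsf M}\newcommand{\hM}{\widehat{\mathsf M}}
\newcommand{\he}{\hat\eta}\newcommand{\be}{\mathbf e}\newcommand{\bb}{\mathbf b}
\newcommand{\bv}{\mathbf v}\newcommand{\dBL}{d_{\mathrm{BL}}}\newcommand{\HS}{\mathrm{HS}}

\title{Distributional Limits of Empirical Entropic Optimal Transport Plans
under Vanishing Regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
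Uniform inference for the entropic optimal transport (EOT) plan, and for colocalization curves
in particular, relies on limit theorems in which the regularization parameter $\lambda$ is fixed.
We prove a functional Gaussian approximation and bootstrap consistency when $\lambda$, the cost
and the marginals all vary with the sample size $N$. The transport problem enters only through
a mixing index $D$ of the population plan. The condition is $D=o(\sqrt N)$, and it cannot be
relaxed to $D\le\varepsilon\sqrt N$ for any $\varepsilon>0$. Suppose that one marginal has a
density bounded above and below on $[0,1]^d$, $d\ge4$, and that the other is arbitrary. Then the
approximation holds uniformly over $1$-Lipschitz costs if and only if $N\lambda^{2d}\to\infty$.
For $d=3$ the same threshold is correct up to a logarithm. As an application we obtain
confidence bands whose asymptotic level is uniform over the transport problem.
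\end{abstract}

\noindent\textbf{\textit{Keywords}} Bootstrap; colocalization; entropic optimal transport;
Gaussian approximation; Nash inequality; vanishing regularization.

\noindent\textbf{\textit{MSC 2020 subject classification}} Primary: 62G20, 60F17. Secondary:
62G09, 49Q22.

\section{Introduction}

\subsubsection*{Entropic optimal transport}
Let $\mu,\nu$ be Borel probability measures on Polish spaces $\X,\Y$, let
$c:\X\times\Y\to[0,\infty)$ be bounded and measurable, and let $\lambda>0$. The \emph{EOT plan}
$\pi=\pi^\lambda_{\mu,\nu}$ minimizes $\int c\,d\pi+\lambda\operatorname{KL}(\pi|\mu\otimes\nu)$
among the couplings of $\mu$ and $\nu$. It is the only coupling whose density with respect to
$\mu\otimes\nu$ has the form
\[
\xi(x,y)=\exp\big((f(x)+g(y)-c(x,y))/\lambda\big),
\]
see \cite[Theorem 4.2]{Nutz}. We use the bounded versions of $f,g$ for which
\begin{equation}\label{schr}
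\int\xi(x,y)\,d\nu(y)=1=\int\xi(x,y)\,d\mu(x)\qquad\text{for all }x,y.
\end{equation}

\subsubsection*{The empirical plan and small regularization}
Let $\mu_m,\nu_n$ be the empirical measures of independent i.i.d.\ samples
$X_1,\dots,X_m\sim\mu$ and $Y_1,\dots,Y_n\sim\nu$. For a class $\F$ of functions on
$\X\times\Y$, consider
\[
\Z_{m,n}(u)=\sqrt N\,\big(\pi^\lambda_{\mu_m,\nu_n}(u)-\pi^\lambda_{\mu,\nu}(u)\big),
\qquad u\in\F,\qquad N=\frac{mn}{m+n}.
\]
The class $\F_c=\{\mathbf 1_{\{c\le\theta\}}:\theta\ge0\}$ yields the \emph{colocalization curve}
$\varphi(\mu,\nu)(\theta)=\pi^\lambda_{\mu,\nu}(c\le\theta)$ of Klatt, Tameling and Munk
\cite{KTM}.

Arenas-Velilla, Munk and Rodr\'iguez \cite[Theorem 3 and Corollary 4]{AMR} state that
$\Z_{m,n}$ converges in $\ell^\infty(\F)$ to a Gaussian process, and they derive bootstrap
confidence bands. In their theorem the marginals, the continuous cost and $\lambda$ are fixed.
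In applications $\lambda$ is taken small, so that the plan is not blurred; values of $10^{-3}$
and below appear in \cite{AMR}. One would therefore like to know how fast $\lambda$ may decrease
with the sample size before the Gaussian approximation breaks down.

\subsection{Main contributions}
We attach to every transport problem a number $D\ge1$, which measures how slowly the Gibbs
sampler of $\pi$ mixes. Theorem \ref{main} gives the Gaussian and bootstrap approximations of
$\Z_{m,n}$, over classes of VC type, along \emph{every} sequence of problems with
$D=o(\sqrt N)$. The cost need not be continuous. For fixed $\lambda$, this contains the limit
law for colocalization curves in \cite{AMR} and makes it uniform over all marginals and all
costs with a common bound.

For Lipschitz costs and one regular marginal in dimension $d\ge4$, we show that
$D\le C\lambda^{-d}$ (Theorem \ref{size}). Thus $\lambda$ may vanish at any rate slower than
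$N^{-1/(2d)}$. At the rate $N^{-1/(2d)}$ the approximation can fail (Theorem \ref{sharp}), so the
threshold is exact. For $d=3$ our necessary and sufficient rates differ by a logarithm. For
$d\le2$ we prove that $\lambda\gg N^{-1/6}$ suffices and that $\lambda\gg N^{-1/(2d)}$ is
necessary, and we do not close this gap. The estimand is always the regularized plan.

\subsection{Theory}
We write $\eta(h)=\int h\,d\eta$ and denote the norm of $\ell^\infty(\F)$ by $\|\cdot\|_\F$. The
distance $\dBL$ between two processes is the supremum of the difference of their (outer)
expectations over all $1$-Lipschitz maps $\ell^\infty(\F)\to[-1,1]$. The objects
$\X,\Y,\mu,\nu,c,\lambda,\F$ may all depend on $(m,n)$. The constants in the following
assumptions may not.
\begin{description}
\item[(VC)] $\F$ is pointwise measurable and its members are bounded by $1$. For every
probability measure $Q$ and $\varepsilon\in(0,1]$, it is covered by at most
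$(A_0/\varepsilon)^{A_0}$ balls of radius $\varepsilon$ in $L^2(Q)$.
\item[(Bal)] $N\to\infty$ and $\log(m+n)=O(\log N)$.
\item[(Mix)] The index $D$ of Definition \ref{defD} satisfies $D=o(\sqrt N)$.
\item[(Lip)] $\X=[0,1]^d$, $\mu$ has a density with values in $[1/b_0,b_0]$, every $c(\cdot,y)$
is $1$-Lipschitz, and $\lambda\le1$.
\end{description}
Condition (Lip) is used only to verify (Mix). It asks nothing of $\Y$ or $\nu$.

\subsection{Related work}
The closest work is \cite{AMR}. Earlier limit laws at fixed $\lambda$ cover finite spaces
\cite{KTM}, smooth costs \cite{GLN,GKRS}, and one test function under a bounded measurable cost
\cite{GH}. Harchaoui, Liu and Pal \cite{HLP} expressed the influence function through
conditional expectation operators and identified the term of order $1/N$ for a related estimator.
We use their description of the limit. Estimating potentials in norms supported on the sample is
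an idea of Rigollet and Stromme \cite{RS}.

Risk bounds with explicit dependence on $\lambda$ are given in \cite{Str,GNS,Bel}. The bound
$\xi\le C\lambda^{-d}$ for Lipschitz costs, and the comparison with a neighbourhood graph at
scale $\lambda$, appear in Stromme \cite{Str}. Limit laws under decreasing regularization were
obtained by Mordant \cite{Mor} for potentials and maps with quadratic cost, and in \cite{LBN} for
finite spaces. For unregularized transport see \cite{GMS,Kono}. Beyond finite spaces, we know of
no earlier functional or bootstrap limit theorem for the plan with $\lambda\to0$. Condition (Mix)
is an analogue of Portnoy's condition $p^2/N\to0$ for exponential families with $p$ parameters
\cite{Por}.

\subsection{Outline of the paper}
Section \ref{sec2} defines $D$ and the Gaussian process, discusses the assumptions and states the
results. Section \ref{sec3} treats confidence bands. The theorems are proved in the
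Supplementary material.

\section{Gaussian approximation of the empirical EOT plan}\label{sec2}
Let $\mathcal S$ be the disjoint union of $\X$ and $\Y$, with the measure $\eta=\mu+\nu$. The
symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(\eta)$, and $L^2_0$ is the
subspace where $\mu(z)=\nu(z)=0$. A function on $\X\times\Y$ is regarded as a symmetric kernel on
$\mathcal S^2$ that vanishes when both arguments lie on the same side. Let $T$ and $K$ be the
integral operators on $L^2(\eta)$ obtained in this way from $\xi$ and from $\kappa=\xi-1$. They
are self-adjoint and compact, they agree on $L_0^2$, and $K$ maps into $L^2_0$. Write
$\kappa^{(k)}$ for the iterated kernel of $K^k$, and $\kappa_s=\kappa(s,\cdot)$; sections of
other kernels are denoted likewise.

\begin{Def}\label{defD}
The \emph{mixing index} of $(\mu,\nu,c,\lambda)$ is
\[
D=1+\sum_{k\ge1}\sqrt k\,\psi_k,\qquad\psi_k=\sup_{s,s'}|\kappa^{(k)}(s,s')|.
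\]
\end{Def}

The operator $T$ governs the chain that alternates between the two conditional laws of $\pi$.
The number $\psi_k$ is the largest relative deviation of its $k$-step density from equilibrium.
The index is finite by Theorem \ref{size}(a), and hence $\|K\|<1$.

Put $z^\oplus(x,y)=z(x)+z(y)$ and $\M g(s)=\int\xi(s,s')g(s,s')\,d\eta(s')$. By \eqref{schr},
\begin{equation}\label{adj}
\pi(g\,z^\oplus)=\langle\M g,z\rangle,\qquad\M z^\oplus=(I+T)z.
\end{equation}
The kernel $G=\sum_{k\ge1}(-1)^{k-1}\kappa^{(k)}$ satisfies $(I+K)G_s=\kappa_s$. For bounded
$u$ define
\[
h_u=\M u-\pi(u),\qquad z_u(s)=h_u(s)-\langle G_s,h_u\rangle,\qquad
\tilde u=u-\pi(u)-z_u^\oplus .
\]
Then $z_u\in L_0^2$, and the identities $z_u+Kz_u=h_u$ and $\M\tilde u=0$ hold everywhere. So
$\pi(u)+z_u^\oplus$ is the projection of $u$ in $L^2(\pi)$ onto the additive functions, and
\begin{equation}\label{proj}
\langle z_u,(I+K)z_u\rangle\le\pi(u^2).
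\end{equation}
With independent Brownian bridges $\mathbb G^\mu,\mathbb G^\nu$, the approximating process is
\[
\Z(u)=\mathbb W(z_u),\qquad
\mathbb W(z)=\sqrt{\tfrac{n}{m+n}}\,\mathbb G^\mu(z)+\sqrt{\tfrac{m}{m+n}}\,\mathbb G^\nu(z).
\]
Under (VC) it has a tight version in $\ell^\infty(\F)$, by \eqref{proj} and Dudley's entropy
bound. The two summands of $z_u$ correspond to the terms $\mathcal I_2$ and $\mathcal I_1$ of
\cite[Theorem 3]{AMR}. Since $\Z$ changes with the problem, we compare laws in $\dBL$.

\subsection{Assumptions}
The class $\F_c$ is linearly ordered, so it satisfies (VC) for every cost. Our conclusions also
pass from $\F$ to any class of mixtures $\sum_ka_ku_k$ with $u_k\in\F$ and $\sum_k|a_k|\le C$,
because forming mixtures is a linear map of norm at most $C$. This includes the H\"older ball of
order $s>l/2$ when $\X\times\Y=[0,1]^l$. Indeed, after periodic extension its members are such
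mixtures of sines and cosines of frequency $k$ damped by $(1+|k|)^{-\delta}$, where
$0<\delta<s-l/2$, and these functions satisfy (VC).

Some restriction on $\F$ itself is needed. In \cite[Theorem 3]{AMR}, the Donsker property is
required only of the marginal classes $\{\M u:u\in\F\}$ and of a H\"older ball (which we read as
a ball of the H\"older norm). This is not enough. Let $c=0$, let $\mu=\nu$ be uniform on $[0,1]$,
and let $\F$ consist of the products $a(x)b(y)$ of centred continuous functions bounded by $1$.
Then $\M u=0$ and $\pi(u)=0$ on $\F$, but the empirical plan is $\mu_m\otimes\nu_n$ and
$\|\mu_m\otimes\nu_n\|_\F=1$. Our proofs use no result of \cite{AMR}.

Condition (Bal) allows each sample size to be a power of the other. For (Mix) we have the
following bounds.

\begin{Th}[Size of the mixing index]\label{size}\leavevmode
\begin{enumerate}
\item[(a)] For every problem, $D\le2\exp(5\sup c/\lambda)$.
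\item[(b)] Under (Lip) there is $C=C(d,b_0)$ such that
$\psi_k\le C\lambda^{-d}k^{-d/2}e^{-k\lambda^2/C}$. Consequently
\[
D\le C\lambda^{-d}\ \ (d\ge4),\qquad D\le C\lambda^{-3}\log(e/\lambda)\ \ (d=3),\qquad
D\le C\lambda^{-3}\ \ (d\le2).
\]
\end{enumerate}
\end{Th}

Part (b) extends, with another constant, to images of such $\mu$ under a fixed Lipschitz
surjection, since pulling back the cost does not change $D$. This covers densities bounded above
and below on convex bodies and on spheres.

\subsection{Asymptotic results}
Let $\mu_m^*,\nu_n^*$ be the empirical measures of independent resamples of sizes $m,n$ from
$\mu_m,\nu_n$. Put
$\Z^*_{m,n}=\sqrt N(\pi^\lambda_{\mu_m^*,\nu_n^*}-\pi^\lambda_{\mu_m,\nu_n})$, and let $\dBL^*$
be the distance computed conditionally on the data.

\begin{Th}[Gaussian and bootstrap approximation]\label{main}
Assume (VC), (Bal) and (Mix). Then
\begin{equation}\label{exp}
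\sup_{u\in\F}\big|\pi^\lambda_{\mu_m,\nu_n}(u)-\pi^\lambda_{\mu,\nu}(u)-\mu_m(z_u)-\nu_n(z_u)\big|
=O_\PP\Big(\frac{D+\log^6N}{N}\Big).
\end{equation}
Moreover, $\dBL(\Z_{m,n},\Z)\to0$, and $\dBL^*(\Z^*_{m,n},\Z)\to0$ in probability.
\end{Th}

Because the sequence of problems is arbitrary, the conclusions are uniform over all problems with
$D\le\varepsilon_N\sqrt N$, for any $\varepsilon_N\to0$. For a fixed problem with
$m/(m+n)\to\tau$ they give weak convergence in $\ell^\infty(\F)$. Combining Theorems \ref{size}
and \ref{main} gives explicit rates.

\begin{Cor}[Colocalization curves]\label{col}
Assume (Bal), and let $\F$ be $\F_c$ or any other class satisfying (VC). The conclusions of
Theorem \ref{main} hold for arbitrary marginals and costs if $\lambda\ge11\sup c/\log N$. Under
(Lip) they hold if
\[
N\lambda^{2d}\to\infty\ \ (d\ge4),\qquad N\lambda^6/\log^2N\to\infty\ \ (d=3),\qquad
N\lambda^6\to\infty\ \ (d\le2).
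\]
\end{Cor}

For $x\in\mathbb R^d$, let $|x|_{\mathbb T}$ be the $\ell^1$ distance from $x$ to the integer
lattice.

\begin{Th}[Sharpness]\label{sharp}
Assume (Bal), let $\mu=\nu$ be uniform on $[0,1]^d$ and let $\F=\F_c$.
\begin{enumerate}
\item[(a)] Let $d\ge1$ and let $N\lambda^{2d}$ stay bounded. For every $\varepsilon>0$ there are
costs satisfying (Lip) and $D\le\varepsilon\sqrt N$ for large $N$, such that
$\liminf\dBL(\Z_{m,n},\Z)>0$.
\item[(b)] Let $d\ge4$ and fix $c(x,y)=|x-y|_{\mathbb T}/\sqrt d$. If $\lambda=aN^{-1/(2d)}$ with
any sufficiently large constant $a$, then $\liminf\dBL(\Z_{m,n},\Z)>0$.
\end{enumerate}
Hence, for $d\ge4$, the Gaussian approximation of the colocalization curve holds uniformly under
(Lip) if and only if $N\lambda^{2d}\to\infty$.
\end{Th}

\section{Statistical applications}\label{sec3}
Fix $\alpha\in(0,1)$ and let $q^*$ be the conditional $(1-\alpha)$-quantile of
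$\|\Z^*_{m,n}\|_\F$. The process $\Z$ may degenerate along a sequence of problems. As in Andrews
and Shi \cite{AS}, we handle this by an arbitrarily small change of the critical value.

\begin{Cor}
Assume (VC), (Bal) and (Mix). For every $\varepsilon>0$,
\[
\limsup\PP(\|\Z_{m,n}\|_\F\le q^*-\varepsilon)\le1-\alpha\le
\liminf\PP(\|\Z_{m,n}\|_\F\le q^*+\varepsilon).
\]
In particular, the band $\varphi(\mu_m,\nu_n)\pm(q^*+\varepsilon)/\sqrt N$ has asymptotic level
at least $1-\alpha$, uniformly over each family of problems in Corollary \ref{col}.
\end{Cor}

\begin{proof}
Let $F$ be the distribution function of $\|\Z_{m,n}\|_\F$ and let $\delta>0$ be small. By Theorem
\ref{main}, with probability tending to one the conditional law of $\|\Z^*_{m,n}\|_\F$ has L\'evy
distance less than $\delta$ from $F$. On this event
$F^{-1}(1-\alpha-\delta)-\delta\le q^*<F^{-1}(1-\alpha+\delta)+2\delta$. These bounds are
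deterministic. Insert them and let $\delta\to0$.
\end{proof}

\section{Supplementary material}

\subsubsection*{Mathematical approach}
We write the empirical plan as $e^t\xi\,\mu_m\otimes\nu_n$ with $t$ additive, and compare $t$ with
its population linearization. The inverse of $I+K$ may have large norm, so all errors are
measured in the quadratic form of the sampled plan. The central step is a lower bound for this
form (Lemma \ref{coer}). It treats slow and fast eigenfunctions separately, as two-level methods
do in numerical analysis.

We use symmetrization and the standard maximal inequalities of Bernstein, sub-Gaussian and Dudley
type \cite{VW}, together with the following results.
\begin{description}
\item[Decoupling] \cite[Theorem 3.1.1]{dG}. Let $(S_i)$ be a finite independent sequence with
independent copies $(S_i^{(1)}),(S_i^{(2)}),(S_i^{(3)})$, and let $H_{ijl}$ be bounded measurable
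kernels with values in a finite-dimensional normed space. For $q\in\{1,2\}$, with sums over
distinct indices and a universal $C$,
\[
\E\Big\|\sum H_{ijl}(S_i,S_j,S_l)\Big\|^q\le
C\,\E\Big\|\sum H_{ijl}(S_i^{(1)},S_j^{(2)},S_l^{(3)})\Big\|^q .
\]
\item[Gaussian coupling] \cite[Theorem 1.1]{Zhai}. Let $U_1,\dots,U_m$ be i.i.d.\ centred vectors
in $\mathbb R^q$ with covariance $\Sigma$ and $|U_i|\le\beta$. The quadratic Wasserstein distance
between $m^{-1/2}\sum U_i$ and $\mathcal N(0,\Sigma)$ is at most
$5\sqrt q\,\beta(1+\log m)/\sqrt m$.
\end{description}
Throughout, $L=\log N$ and $N$ is large. The letter $C$ denotes constants that depend only on the
constants in the assumptions.

\subsection{Population estimates}
Let $(e_j)$ be an orthonormal eigenbasis of $K$ with eigenvalues $\sigma_j$. If $\sigma_j\ne0$ we
take the version $e_j=Ke_j/\sigma_j$, and \eqref{adj} gives $\pi((e_j^\oplus)^2)=1+\sigma_j$. From
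the definition of $D$ we have $\xi\le D$, $|G|\le D$ and $\|\kappa_s\|^2\le\psi_2\le D$.

\begin{Lem}\label{pop}
Put $B_s=(I+K)^{-1/2}\kappa_s$ and $V(x,y)=\|G_x+G_y\|^2$.
\begin{enumerate}
\item[(a)] $\|B_s\|^2\le CD$, $\ \|(I+K)^{-1}\|\le CD^{2/3}$ and $\|G_s\|^2\le CD^{4/3}$.
\item[(b)] For $\delta\le1/2$, at most $CD\delta^{3/2}$ indices satisfy $1+\sigma_j\le\delta$.
\item[(c)] $\pi(V^2)\le CD^2$.
\end{enumerate}
\end{Lem}

\begin{proof}
For $|\sigma|<1$ we have $(1+\sigma)^{-3/2}\le C\sum_{k\ge1}\sqrt k\,\sigma^{2k-2}$. Also
$\langle\kappa_s,K^{2k-2}\kappa_s\rangle=\kappa^{(2k)}(s,s)\le\psi_{2k}$. Therefore
\[
\langle\kappa_s,(I+K)^{-3/2}\kappa_s\rangle\le CD,\qquad
\sum_j\sigma_j^2(1+\sigma_j)^{-3/2}\le CD,
\]
the second bound being the integral of the first. The second gives (b) and the bound on
$(I+K)^{-1}$. The first gives the bound on $B_s$ and $\|G_s\|^2\le CD\|(I+K)^{-1}\|^{1/2}$.

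For (c), let $E_\delta$ be the spectral projection of $I+K$ on $(\delta,2\delta]$, for
$\delta=1,\frac12,\frac14,\dots$. Put $m_\delta=\sup_s\|E_\delta\kappa_s\|^2$ and
$V_\delta=\|E_\delta(G_x+G_y)\|^2$. Then $V=\sum_\delta V_\delta$ and
\[
V_\delta\le\frac{4m_\delta}{\delta^2},\qquad
\pi(V_\delta)=\sum_{\delta<1+\sigma_j\le2\delta}\frac{\sigma_j^2}{1+\sigma_j}
\le\frac{2m_\delta}{\delta}.
\]
Hence $\pi(V_\delta^2)^{1/2}\le3m_\delta\delta^{-3/2}$. For $\delta\ge1/2$ use $m_\delta\le D$.
For $\delta\le1/4$ and $k\le2/\delta$ we have $(1-2\delta)^{2k-2}\ge1/C$, so
$m_\delta\le C\psi_{2k}$. Thus
$m_\delta\delta^{-3/2}\le C\sum_{1/\delta<k\le2/\delta}\sqrt k\,\psi_{2k}$. Sum over $\delta$.
\end{proof}

\subsection{Weighted samples}\label{weights}
In this subsection and the next we assume (VC), (Bal) and only $D\le\sqrt N$. To treat the sample
and the bootstrap together, list the observations as $S_1,\dots,S_{m+n}$, with the $X$'s first.
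Give them deterministic weights $p_i\ge0$ that sum to one in each sample and satisfy
\begin{equation}\label{W}
\sum p_i^2\le4/N,\qquad\sum p_i^3\le16/N^2,\qquad\max p_i\le L/N.
\end{equation}
Indices of weight zero are discarded. All estimates below are uniform in the weights. Let
$\hat\mu,\hat\nu$ be the weighted empirical measures, $\he=\hat\mu+\hat\nu$, and
$\hat\pi=\pi^\lambda_{\hat\mu,\hat\nu}$.

An \emph{array} is a function $g_{ij}=g_{ji}$ of the pairs $i\le m<j$. A function on $\X\times\Y$
defines the array $g(S_i,S_j)$. An array is \emph{additive} if it has the form
$z^\oplus_{ij}=z_i+z_j$. Put
\[
P(g)=\sum_{i\le m<j}p_ip_j\xi_{ij}g_{ij},\qquad\hM g(i)=\sum_jp_j\xi_{ij}g_{ij},
\]
where the second sum runs over the sample not containing $i$. Then
$P(gz^\oplus)=\he(z\,\hM g)$. We write $\|\cdot\|_q$ for the norm of $L^q(P)$, $\|\cdot\|_{\he}$
for that of $L^2(\he)$, and $\|\cdot\|_\infty$ for the maximum over the sample. Define
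\[
w(s)=\he(\kappa_s),\qquad z^0(s)=-\he(G_s),\qquad t^0=(z^0)^\oplus .
\]
Then $\hM1=1+w$ on the sample, and $\M t^0=-w$ on $\mathcal S$. Let $w',t'$ be the functions
obtained in the same way from an independent copy of the sample with the same weights.

For fixed $s$, both $w(s)$ and $z^0(s)$ are sums of independent centred terms bounded by $DL/N$.
Their variances are at most $4D/N$ and $CD^{4/3}/N$. Condition on $S_i$, bound the $i$th summand
by $DL/N$, and apply Bernstein's inequality and a union bound over $i$. This shows that
\begin{equation}\label{bern}
\|w\|_\infty\le N^{-1/5},\qquad\|t^0\|_\infty+\|t'\|_\infty\le CLD^{2/3}N^{-1/2}=o(1),
\end{equation}
outside an event of probability $O(N^{-k})$ for every $k$. All random variables whose moments we
estimate are bounded by a power of $N$. We may therefore use \eqref{bern}, and its consequences
$\hM1\le2$ and $P(1)\le2$, inside expectations.

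\begin{Lem}\label{mom}\leavevmode
\begin{enumerate}
\item[(a)] If $g$ is a bounded function with values in a separable Hilbert space, then
\[
\E|(P-\pi)g|^2\le\frac CN\pi(|g|^2),\qquad\E\|\hM g-\M g\|_{\he}^2\le\frac{CD}N\pi(|g|^2).
\]
\item[(b)] Let $\mathcal G$ consist of at most $N^C$ real functions bounded by $N^C$, or let
$\mathcal G$ satisfy (VC). With $\Theta^2=\E\sup_{\mathcal G}\|g\|_2^2$,
\[
\E\sup_{\mathcal G}|(P-\pi)g|\le CLN^{-1/2}\Theta+C/N.
\]
\item[(c)] In the first case of (b), if $\M g=0$ for all $g$, then
$\E\max_{\mathcal G}|P(g)|\le CL^2\sqrt D\,\Theta/N$.
\item[(d)] $|z_u|\le C\sqrt D$ for $u\in\F$, and $\E\sup_\F\|\tilde u\|_2^2\le C$.
\end{enumerate}
\end{Lem}

\begin{proof}
(a) Write $(P-\pi)g=(\he-\eta)(\M g)+((\hat\mu-\mu)\otimes(\hat\nu-\nu))(\xi g)$. The two terms
have second moments at most $4\pi(|g|^2)/N$ and $16D\pi(|g|^2)/N^2$. For the second claim, compute
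the variance of $\hM g(i)$ given $S_i$ and use $\xi^2\le D\xi$.

(b) We have
\[
(P-\pi)g=((\hat\mu-\mu)\otimes\hat\nu)(\xi g)
+\E\big[(\hat\mu\otimes(\hat\nu-\nu))(\xi g)\,\big|\,Y_1,\dots,Y_n\big].
\]
By Jensen's inequality and symmetry it suffices to bound the first term. Symmetrization replaces
it by $\sum_{i\le m}\epsilon_ip_i\hM g(i)$, with independent signs $\epsilon_i$. Given the data,
this sum is sub-Gaussian with variance at most $(L/N)\|\hM1\|_\infty\|g\|_2^2$. The maximal
inequality proves the claim for finite classes. Replacing $g$ by $g'$ changes the sum by at most
$P(|g-g'|)$. So, given the data, a class satisfying (VC) can be replaced by a net of size $N^C$ at
the cost of $P(1)/N$.

(c) Symmetrization in both samples gives the chaos
$\sum\epsilon_i\epsilon_jp_ip_j\xi_{ij}g_{ij}$. Its conditional standard deviation is at most
$(L/N)\sqrt D\|g\|_2$. A Rademacher chaos of order two is sub-exponential on the scale of its
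standard deviation \cite[Section 3.2]{dG}, so the maximum costs a factor $CL$.

(d) By \eqref{proj}, $Kz_u(s)=\langle B_s,a_u\rangle$, where $a_u=(I+K)^{1/2}z_u$ has norm at most
one. Since $z_u=h_u-Kz_u$ and $|h_u|\le2$, the first claim follows, and
$|\tilde u-(Kz_u)^\oplus|\le6$. Moreover $\pi(((Kz_u)^\oplus)^2)=\|Ka_u\|^2\le1$. Hence
\[
\sup_\F\|(Kz_u)^\oplus\|_2^2\le1+\big\|(P-\pi)\big((B_x+B_y)^{\otimes2}\big)\big\|_\HS ,
\]
where $\HS$ denotes the Hilbert--Schmidt norm. By (a), the last term has mean at most
$CD/\sqrt N\le C$.
\end{proof}

\subsection{Linearization result}
Let $\mathcal H$ be the span of $\mathbf 1_\X$, $\mathbf 1_\Y$ and the $e_j$ with
$|\sigma_j|>1/2$. This space is invariant under $T$. It is also invariant under multiplication by
$\mathbf 1_\X$, because $(\mathbf 1_\X-\mathbf 1_\Y)e_j$ has eigenvalue $-\sigma_j$. Let $\be$ be
the vector whose coordinates are the constant $1/2$ and the functions $e_j/\sqrt{1+\sigma_j}$ with
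$|\sigma_j|>1/2$. The coordinates of $\be^\oplus$ are orthonormal in $L^2(\pi)$, and
\begin{equation}\label{ebound}
|\be(s)|^2\le\tfrac14+4\|B_s\|^2\le CD.
\end{equation}

\begin{Lem}\label{coer}
There is an event $\Omega_0$ with $\PP(\Omega_0^c)\le CD^2/N$ on which \eqref{bern} holds and
every additive array can be written as
\begin{equation}\label{split}
t=\phi^\oplus+\bb\cdot\be^\oplus,\qquad\|\phi\|_{\he}^2+|\bb|^2\le4\|t\|_2^2 .
\end{equation}
On $\Omega_0$, every additive $t$ also satisfies, with a constant $C_0\ge1$,
\begin{equation}\label{apriori}
\|t\|_2\le2\big(\|\hM t\|_{\he}+|P(t\be^\oplus)|\big),\qquad
\|t\|_\infty\le C_0\big(\sqrt D\|t\|_2+\|\hM t\|_\infty\big).
\end{equation}
\end{Lem}

\begin{proof}
On $\X\times\Y$ put $H=\kappa-\sum_{|\sigma_j|>1/2}\sigma_je_j\otimes e_j$. As an operator from
$L^2(\nu)$ to $L^2(\mu)$ it has norm at most $1/2$. Also $\|H_s\|^2\le D$ and
$|H|\le\psi_1+2\psi_2\le2D$. Let $\hat H:L^2(\hat\nu)\to L^2(\hat\mu)$ be the operator with the
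same kernel. We bound its norm through covariance operators, as in \cite{RBD}, one sample at a
time. Put
\[
\Delta_1=\|(\hat\mu-\mu)(H_x\otimes H_x)\|_{\HS(L^2(\nu))},\qquad
\Delta_2=\|(\hat\nu-\nu)(H_y\otimes H_y)\|_{\HS(L^2(\hat\mu))}.
\]
Using $\|A^*A\|=\|AA^*\|$ for the operator $A:L^2(\nu)\to L^2(\hat\mu)$ with kernel $H$, we get
$\|\hat H\|^2\le1/4+\Delta_1+\Delta_2$. Here $\E\Delta_1^2\le4D^2/N$. Conditioning on the first
sample gives
\[
\E\Delta_2^2\le\frac4N\int\E\big[\hat\mu(H_y^2)^2\big]\,d\nu(y)
\le\frac4N\Big(D^2+\frac{16D^3}N\Big).
\]
Put further $\Delta_3=\|\hM\be^\oplus-\M\be^\oplus\|_{\he}$ and
$\Delta_4=\|(P-\pi)(\be^\oplus\otimes\be^\oplus)\|_\HS$. By Lemma \ref{mom}(a) and
\eqref{ebound}, their second moments are also at most $CD^2/N$. Let $\Omega_0$ be the event that
\eqref{bern} holds and that $\Delta_1,\dots,\Delta_4\le1/20$. On it, $\|\hat H\|\le0.6$ and
$\|w\|_\infty\le1/20$.

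Given $t=z^\oplus$, let $\phi$ be the component of $z$ orthogonal to $\mathcal H$ in $L^2(\he)$.
Then $t=\phi^\oplus+\bb\cdot\be^\oplus$ for some $\bb$. The orthogonality holds in each sample
separately, so
\[
\|\phi^\oplus\|_2^2=\he((1+w)\phi^2)+2\sum_{i\le m<j}p_ip_jH_{ij}\phi_i\phi_j
\ge0.35\,\|\phi\|_{\he}^2 .
\]
The coordinates of $\M\be^\oplus=(I+T)\be$ lie in $\mathcal H$. Therefore
\[
|P(\phi^\oplus\,\bb\cdot\be^\oplus)|=|\he(\phi\,\bb\cdot(\hM\be^\oplus-\M\be^\oplus))|
\le\Delta_3\|\phi\|_{\he}|\bb|.
\]
Finally $\|\bb\cdot\be^\oplus\|_2^2\ge(1-\Delta_4)|\bb|^2$. Together these give
$\|t\|_2^2\ge0.3(\|\phi\|_{\he}^2+|\bb|^2)$, which implies \eqref{split}.

The first bound in \eqref{apriori} follows from
$\|t\|_2^2=\he(\phi\,\hM t)+\bb\cdot P(t\be^\oplus)$. For the second, note that
$|\bb\cdot\be^\oplus|\le C\sqrt D|\bb|$ and
\[
(1+w(S_i))\phi_i=\hM t(i)-\hM(\bb\cdot\be^\oplus)(i)-\sum_jp_j\xi_{ij}\phi_j .
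\]
By the Cauchy--Schwarz inequality, the last sum is at most $\sqrt{2D}\,\|\phi\|_{\he}$ in absolute
value.
\end{proof}

Fix an $N^{-2}$-net $\F_0\subset\F$ in $L^2(\pi)$ with at most $N^C$ elements. For an array $g$
and a function $\omega$ on the sample, put
\[
\Lambda(g,\omega)=\|\hM g+\omega\|_{\he}+|P(g\be^\oplus)+\he(\omega\be)|
+\max_{u\in\F_0}|P(g\tilde u)|.
\]
Let $\Lambda_0(g,\omega)$ be the sum of the first two terms.

\begin{Lem}\label{res}
$\E\Lambda_0(t^0,w)\le CD/N$, $\ \E\Lambda(t^0,w)\le C(D+L^6)/N$, and
$\E\|t^0\|_4^4\le CD^2/N^2$.
\end{Lem}

\begin{proof}
Recall that $t^0_{ij}=-\sum_lp_l(G(S_i,S_l)+G(S_j,S_l))$. Let $\check t^0_{ij}$ be this sum
without the terms $l\in\{i,j\}$, and define $\check t'_{ij}$ likewise. The omitted part is bounded
by $2D(p_i+p_j)$. By \eqref{W}, its squared $L^2(P)$ norm has mean at most $CD^2/N^2$. For every
array,
\[
\Lambda(g,0)\le\Big((2\|\hM1\|_\infty)^{1/2}+(1+\Delta_4)^{1/2}+\sup_\F\|\tilde u\|_2\Big)\|g\|_2 ,
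\]
and the bracket has bounded second moment. So omitting or restoring these terms changes
$\E\Lambda$ and $\E\Lambda_0$ by at most $CD/N$.

Now $\Lambda(\check t^0,w)$ is a deterministic norm of a vector of the form
$\sum H_{ijl}(S_i,S_j,S_l)$, summed over $i\le m<j$ and $l\notin\{i,j\}$. A term coming from $w$
involves only $l$ and one of $i,j$, and we assign it an idle third index. The same applies to
$\Lambda_0$. Since $i$ and $j$ range over disjoint sets, decoupling only replaces $S_l$ by an
independent copy. Hence
\[
\E\Lambda(t^0,w)\le C\,\E\Lambda(t',w')+CD/N,
\]
and likewise for $\Lambda_0$.

From $\M t'=-w'$ and \eqref{adj} we obtain
\[
\hM t'+w'=\hM t'-\M t',\qquad
P(t'\be^\oplus)+\he(w'\be)=(P-\pi)(t'\be^\oplus)+(\he-\eta)(w'\be).
\]
Moreover $\E\pi(t'^2)\le4\pi(V)/N\le CD/N$ and $\E\|w'\|^2\le CD/N$. Condition on the copy and use
Lemma \ref{mom}(a) and \eqref{ebound}. This gives $\E\Lambda_0(t',w')\le CD/N$.

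Next, $\pi(\tilde ut')=0$ because $t'$ is additive. Apply Lemma \ref{mom}(b), conditionally on the
copy, to $\{\tilde ut':u\in\F_0\}$. By \eqref{bern} and Lemma \ref{mom}(d),
\[
\E\max_{\F_0}|P(\tilde ut')|\le CL^2D^{2/3}/N\le C(D+L^6)/N.
\]

Finally, given $(S_i,S_j)=(x,y)$, the entry $\check t^0_{ij}$ is a sum of independent centred terms
bounded by $2DL/N$, with total variance at most $4V(x,y)/N$. Hence
\[
\E\|t^0\|_4^4\le C\Big(\frac{\pi(V^2)}{N^2}+\frac{D^2L^2}{N^2}\,\frac{\pi(V)}N
+\frac{D^4L^4}{N^4}\Big),
\]
and Lemma \ref{pop}(c) completes the proof.
\end{proof}

\begin{Lem}\label{lin}
On $\Omega_0$, outside an event of probability $o(1)$, we have $\hat\pi=e^tP$ for an additive
array $t$ with
\[
\|t\|_\infty\le1,\qquad\|t-t^0\|_2+\|t\|_4^2=O_\PP(D/N).
\]
\end{Lem}

\begin{proof}
Since $\hat\mu(w)=\hat\nu(w)$, the functional $z^\oplus\mapsto-\he(wz)$ is well defined on additive
arrays. Its Riesz representative $t^1$ for the inner product of $L^2(P)$ is additive and solves
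$\hM t^1=-w$. By \eqref{apriori}, $\|t^1-t^0\|_2\le2\Lambda_0(t^0,w)$. Lemma \ref{res} therefore
shows that, on $\Omega_0$,
\[
\rho:=\|t^1-t^0\|_2+\|t^0\|_4^2=O_\PP(D/N).
\]
Let $\Pi$ be the orthogonal projection of $L^2(P)$ onto the additive arrays, so that
$\hM\Pi=\hM$. With $\varepsilon=1/(16C_0)$, consider the map $\Psi(t)=t^1-\Pi(e^t-1-t)$ on the
compact convex set
\[
\mathcal K=\{t\text{ additive}:\|t-t^0\|_2\le4\rho,\ \|t-t^0\|_\infty\le\varepsilon\}.
\]
For $t\in\mathcal K$, \eqref{bern} gives $\|t\|_\infty\le2\varepsilon$, and so
$|e^t-1-t|\le t^2$. Moreover
\[
\|t\|_4^2\le2\|t^0\|_4^2+2\|t-t^0\|_\infty\|t-t^0\|_2\le3\rho.
\]
Thus $\|\Psi(t)-t^0\|_2\le4\rho$. The second bound in \eqref{apriori} then gives
\[
\|\Psi(t)-t^0\|_\infty\le C_0\big(4\sqrt D\rho+\|w\|_\infty+2\|t^0\|_\infty+8\varepsilon^2\big)
=\varepsilon/2+o_\PP(1),
\]
because $D^{3/2}/N\le N^{-1/4}$. Outside an event of probability $o(1)$, the continuous map $\Psi$
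therefore sends $\mathcal K$ into itself, and it has a fixed point $t$ by Brouwer's theorem.
Applying $\hM$ to $t=\Psi(t)$ gives $\hM e^t=1$. Hence $e^tP$ is a coupling of $\hat\mu$ and
$\hat\nu$ whose density has the form that characterizes the EOT plan.
\end{proof}

\subsection{Proof of main results}

\begin{proof}[Proof of Theorem \ref{main}]
\emph{Step 1: the expansion.} Take weights satisfying \eqref{W}. Under (Mix),
$\PP(\Omega_0)\to1$. Since $\hat\pi$ has marginals $\hat\mu,\hat\nu$, the remainder
$\mathcal R(u)=\hat\pi(u)-\pi(u)-\he(z_u)$ equals $\hat\pi(\tilde u)$. On the event of Lemma
\ref{lin},
\[
|\mathcal R(u)|\le|P(\tilde u)|+|P(\tilde ut^0)|+\|\tilde u\|_2\big(\|t-t^0\|_2+\|t\|_4^2\big).
\]
Lemmas \ref{mom}(c,d), \ref{res} and \ref{lin} give
$\max_{\F_0}|\mathcal R|=O_\PP((D+L^6)/N)$.

To pass to $\F$, let $\mathcal G$ be the class of functions $g=|u-u'|/2$ with $u,u'\in\F$ and
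$\pi(g)<N^{-2}$. It satisfies (VC) with another constant. By Lemma \ref{mom}(b), the number
$x=\E\sup_{\mathcal G}P(g)$ obeys $x\le CL\sqrt{x/N}+C/N$, so $x\le CL^2/N$. For $u\in\F$ let
$u_0\in\F_0$ be a nearest point, and take $g=|u-u_0|/2$. The definition of $z_u$ and $|G|\le D$
give $|z_u-z_{u_0}|\le2\M g+CDN^{-2}$. Both $\hat\mu(\M g)$ and $\hat\nu(\M g)$ are conditional
expectations of $P(g)$, so
\begin{equation}\label{net}
\E\sup_\F|\he(z_u-z_{u_0})|\le CL^2/N.
\end{equation}
Also $|\hat\pi(u-u_0)|\le2eP(g)$ and $|\pi(u-u_0)|\le N^{-2}$. We conclude that
$\|\mathcal R\|_\F=O_\PP((D+L^6)/N)$.

The weights $1/m$ and $1/n$ satisfy \eqref{W}, which proves \eqref{exp}. Bootstrap weights are
independent of the data and satisfy \eqref{W} with probability tending to one. Indeed, the
empirical second and third moments of the $m$ multinomial counts converge in probability to $2$
and $5$, and the largest count exceeds $\log m$ with probability at most
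$m/\lceil\log m\rceil!\to0$. Write now $\he=\mu_m+\nu_n$ and $\he^*=\mu_m^*+\nu_n^*$. Conditioning
on the weights, we obtain, uniformly on $\F$,
\[
\Z_{m,n}(u)=\sqrt N\he(z_{u_0})+o_\PP(1),\qquad
\Z^*_{m,n}(u)=\sqrt N(\he^*-\he)(z_{u_0})+o_\PP(1).
\]
By \eqref{proj} and Lemma \ref{pop}(a), $\|z_u\|\le CD^{1/3}\pi(u^2)^{1/2}$ for all bounded $u$. So
Dudley's bound gives $\sup_\F|\Z(u)-\Z(u_0)|=o_\PP(1)$ as well.

\emph{Step 2: reduction to a vector of moderate dimension.} Put $R=(I-K)/2$ and
$k_0=\lceil2L^3\rceil$. Then
\[
z_u=y_u+R^{k_0}z_u,\qquad y_u=\tfrac12\sum_{0\le k<k_0}R^kh_u .
\]
On bounded functions in $L_0^2$, the operator $R=(I-T)/2$ is a contraction both for the supremum
norm and for $\|\cdot\|$. Hence $|y_u|\le k_0$ and
$\|y_u-y_{u'}\|\le k_0\pi((u-u')^2)^{1/2}$ on $\F$.

Let $\be'$ consist of the coordinates $e_j/\sqrt{1+\sigma_j}$ of $\be$ with
$1+\sigma_j\le L^{-2}$. By Lemma \ref{pop}(b) there are at most $CDL^{-3}$ of them. By
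\eqref{proj}, the component of $R^{k_0}z_u$ in their span is $\bb_u\cdot\be'$ with
$|\bb_u|\le1$. On the orthogonal complement, $R^{k_0}$ has norm at most
$(1-L^{-2}/2)^{k_0}\le1/N$.

Let $\F_1\subset\F$ be an $L^{-5}$-net in $L^2(\pi)$ with at most $L^C$ elements, and let
$u_1\in\F_1$ be nearest to $u$. The function $\zeta_u=z_u-y_{u_1}-\bb_u\cdot\be'$ lies in $L_0^2$
and satisfies $\|\zeta_u\|\le CL^{-2}$ and $|\zeta_u|\le CN^{1/4}$. For any weights satisfying
\eqref{W}, Bernstein's maximal inequality gives
\[
\E\max_{u\in\F_0}\Big|\sqrt N\sum_ip_i\zeta_u(S_i)\Big|\le C\big(L^{-3/2}+L^2N^{-1/4}\big)\to0.
\]
Similarly $\E\max_{\F_0}|\mathbb W(\zeta_u)|\le CL^{-3/2}$.

Put $\bv=(\be',(y_u)_{u\in\F_1})$. Up to $o_\PP(1)$ in $\ell^\infty(\F)$, the processes
$\Z_{m,n}$, $\Z^*_{m,n}$ and $\Z$ are thus the images of
\[
\sqrt N\he(\bv),\qquad\sqrt N(\he^*-\he)(\bv),\qquad\mathbb W(\bv)
\]
under one deterministic linear map, of norm at most $\sqrt2$ from the Euclidean norm to
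$\|\cdot\|_\F$. The vector $\bv$ has dimension $q\le CDL^{-3}+L^C$, and
$|\bv|^2\le\beta^2:=CD+L^C$. Since $D\le\sqrt N$,
\begin{equation}\label{dim}
q\beta^2L^2/N\to0.
\end{equation}

\emph{Step 3: coupling.} Apply the Gaussian coupling to $\sqrt m\,\mu_m(\bv)$ and, independently,
to $\sqrt n\,\nu_n(\bv)$. By \eqref{dim}, $\dBL(\Z_{m,n},\Z)\to0$.

Given the data, the same result couples $\sqrt m(\mu_m^*-\mu_m)(\bv)$ with
$\mathcal N(0,\hat\Sigma)$, where $\hat\Sigma$ is the covariance of $\bv$ under $\mu_m$. Let
$\Sigma$ be its covariance under $\mu$. We work on the range of $\Sigma$, which almost surely
contains every $\bv(X_i)$, and put $\Gamma=\Sigma^{-1/2}\hat\Sigma\Sigma^{-1/2}$. Apply
$\Sigma^{1/2}\Gamma^{1/2}$ and $\Sigma^{1/2}$ to the same standard normal vector. Because
$(\Gamma^{1/2}-I)^2\le(\Gamma-I)^2$, the squared Wasserstein distance between
$\mathcal N(0,\hat\Sigma)$ and $\mathcal N(0,\Sigma)$ is at most
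$\|(\hat\Sigma-\Sigma)\Sigma^{-1/2}\|_\HS^2$. Since $\mu(|\Sigma^{-1/2}\bv|^2)\le q$, this has
mean at most $4q\beta^2/m\to0$. The second sample is treated in the same way. Errors that vanish
in unconditional probability change $\dBL^*$ by $o_\PP(1)$, by Markov's inequality. Hence
$\dBL^*(\Z^*_{m,n},\Z)\to0$ in probability.
\end{proof}

\begin{proof}[Proof of Theorem \ref{size}]
By \eqref{schr}, $|f(x)-f(x')|\le\sup_y|c(x,y)-c(x',y)|$. Therefore
\begin{equation}\label{harn}
\xi(x,y)\le\xi(x',y)\exp\big(2\sup\nolimits_{y'}|c(x,y')-c(x',y')|/\lambda\big).
\end{equation}

(a) Put $\delta=\exp(-2\sup c/\lambda)$. Integrating \eqref{harn} gives
$\delta\le\xi\le1/\delta$. So $T$ contracts the oscillation of a function on one side by the
factor $1-\delta$, and $\psi_k\le\delta^{-1}(1-\delta)^{k-1}$. By the Cauchy--Schwarz inequality,
$\sum\sqrt k(1-\delta)^{k-1}\le\delta^{-3/2}$. Hence $D\le1+\delta^{-5/2}$.

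(b) We use Nash's method, in the local Poincar\'e form of \cite{DS}. Divide $\X$ into $r^d$ equal
cells, where $r=\lceil1/\lambda\rceil$. Write $x\sim x'$ if the cells of $x$ and $x'$ coincide or
share a face. By \eqref{harn}, $\xi(x,y)\le C\xi(x',y)$ for $x\sim x'$. Integrating over a cell
gives $\xi\le Cr^d$.

For $a\in L^2(\mu)$ we have $\mathcal E(a):=\langle a,(I-T^2)a\rangle=\mu(J)$, where
$J(x)=\int(a(x)-Ta(y))^2\xi(x,y)\,d\nu(y)$. If $x\sim x'$, then
$(a(x)-a(x'))^2\le2J(x)+CJ(x')$. Hence
\[
r^d\iint_{x\sim x'}(a(x)-a(x'))^2\,dx\,dx'\le C\mathcal E(a).
\]
The left side controls the variance of $a$ within cells and the differences between adjacent cell
averages. For $1\le j\le r$, group the cells into boxes whose sides have between $j$ and $2j$
cells. Let $\bar a$ be the function of box averages. The Poincar\'e inequality on a discrete box
gives $\int(a-\bar a)^2dx\le Cj^2\mathcal E(a)$. Taking a single box yields
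$\operatorname{Var}_\mu(a)\le Cr^2\mathcal E(a)$. For general $j$ we obtain
\[
\mu(a^2)\le C_1j^2\mathcal E(a)+C_1(r/j)^d\mu(|a|)^2.
\]

Let $a\le Cr^d$ be a probability density with respect to $\mu$, and put $v_k=\|T^{2k}a\|^2$. Then
$v_k-v_{k+1}\ge\mathcal E(T^{2k}a)$, so
\[
v_{k+1}-C_1(r/j)^d\le\Big(1-\frac1{C_1j^2}\Big)\big(v_k-C_1(r/j)^d\big).
\]
It follows that $Cj^2$ steps bring $v_k$ from below $2C_1(2r/j)^d$ to below $2C_1(r/j)^d$. Taking
$j=1,2,4,\dots$ up to $r$ gives $v_k\le C(1+r^d(k+1)^{-d/2})$. Use this bound for half of the steps
and the spectral gap for the other half. The result is
\[
\|T^{2k}a-1\|^2\le Cr^d(k+1)^{-d/2}e^{-k/(Cr^2)}.
\]
Apply it to $a=\xi_y$ and to $a=T\xi_x$. Since $\|\kappa_s^{(k)}\|$ is nonincreasing in $k$ and
$\|\kappa_s\|^2\le Cr^d$, a bound of the same form holds for $\sup_s\|\kappa_s^{(k)}\|^2$. The
bound on $\psi_k$ follows from $\psi_1\le Cr^d$ and
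$\kappa^{(j+k)}(s,s')=\langle\kappa_s^{(j)},\kappa^{(k)}_{s'}\rangle$. Summation gives the bounds
on $D$.
\end{proof}

\subsection{Proof of sharpness}

\begin{proof}[Proof of Theorem \ref{sharp}]
\emph{The examples.} Let $\ell=a_0N^{-1/(2d)}$, with a large constant $a_0$. Let $k_\ell$ be the
probability density on the torus proportional to $e^{-|x|_{\mathbb T}/\ell}$. For
$\gamma\in\{1/2,1\}$ put
\[
\xi(x,y)=1-\gamma+\gamma k_\ell(x-y),\qquad c=\lambda\log(\max\xi/\xi).
\]
Then $\xi$ is the density of the EOT plan, and $c(\cdot,y)$ has Lipschitz constant at most
$\sqrt d\,\lambda/\ell$.

For (a) take $\gamma=1/2$. Then (Lip) holds if $a_0$ is large, and $\psi_k\le2^{-k}\max k_\ell$.
For (b) take $\gamma=1$ and $\ell=\sqrt d\,\lambda$, which gives the stated cost, and use Theorem
\ref{size}(b). Since $D\ge\max\xi$, in both cases
\[
\ell^{-d}/C\le\max\xi\le D\le C\ell^{-d}=Ca_0^{-d}\sqrt N.
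\]
Here and below $C$ does not depend on $a_0$.

For every periodic function $u$ of $x-y$, the function $\M u$ is constant. Thus $z_u=0$ and
$\tilde u=u-\pi(u)$. In particular $\Z=0$ on $\F_c$. We fix
\[
u=\xi/\max\xi=\int_0^\infty\mathbf 1_{\{c\le\theta\}}\,\lambda^{-1}e^{-\theta/\lambda}\,d\theta.
\]
With the weights $1/m$ and $1/n$ we then have $|\tilde u|\le1$ and
$\|\Z_{m,n}\|_{\F_c}\ge\sqrt N|\hat\pi(\tilde u)|$.

\emph{Second-order expansion.} Put $U=P(\tilde u\,(1+t^0+(t^0)^2/2))$. On the event of Lemma
\ref{lin},
\[
|\hat\pi(\tilde u)-U|\le|P(\tilde u(t-t^0))|+\|t-t^0\|_2(\|t\|_2+\|t^0\|_2)+\|t\|_3^3 .
\]
By \eqref{split}, the first term is at most
$2\|t-t^0\|_2(\|\hM\tilde u\|_{\he}+|P(\tilde u\be^\oplus)|)$. The bracket is $O_\PP(\sqrt{D/N})$
by Lemma \ref{mom}(a), because $\M\tilde u=0$. Hence, on this event,
\begin{equation}\label{second}
\hat\pi(\tilde u)=U+O_\PP\big((D/N)^{3/2}\big).
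\end{equation}

We claim that $\E U^2\le CD^2/N^2$. First, $\E P(\tilde u)^2\le D/(mn)$, since $\M\tilde u=0$.
Second, the decoupling argument of Lemma \ref{res}, now with $q=2$, and Lemma \ref{mom}(a) give
\[
\E P(\tilde ut^0)^2\le C\,\E P(\tilde ut')^2+CD^2/N^2\le CD^2/N^2.
\]
Third, $P(\tilde u(t^0)^2)^2\le P(1)\|t^0\|_4^4$, which is controlled by Lemma \ref{res}.

\emph{The mean of $U$.} Condition on $(S_i,S_j)=(x,y)$. By translation invariance, $G(s,s)$,
$\mu(G_s^2)$ and $\nu(G_s^2)$ are constant on each side. Therefore
\begin{align*}
\E[t^0_{ij}\mid x,y]&=\text{const}-G(x,y)/N,\\
\tfrac12\E[(t^0_{ij})^2\mid x,y]&=\text{const}+\mu(G_xG_y)/m+\nu(G_xG_y)/n+O(D^2/N^2).
\end{align*}
Separating odd and even powers in the series for $G$ gives
\[
G(x,y)=\sum_{k\ge0}\kappa^{(2k+1)}(x,y),\qquad
\mu(G_xG_y)=\nu(G_xG_y)=-\sum_{k\ge1}k\,\kappa^{(2k+1)}(x,y).
\]
Since $\pi(\tilde u)=0$, we obtain
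\begin{equation}\label{bias}
\E U=-\frac1N\sum_{k\ge0}(k+1)\operatorname{Cov}_\pi(u,\kappa^{(2k+1)})+O(D^2/N^2).
\end{equation}

Every covariance in \eqref{bias} is nonnegative. To see this, note that for odd $k$ we have
$\kappa^{(k)}(x,y)=\gamma^k(k_\ell^{*k}(x-y)-1)$. On the circle, a convolution of symmetric
nonincreasing functions is again symmetric nonincreasing; it suffices to check this for
indicators of centred arcs. So $u$ and $\kappa^{(k)}$ are coordinatewise nonincreasing functions of
the $d$ circular distances between $x_i$ and $y_i$. Under $\pi$, the law of these distances is a
mixture of two product measures, induced by the uniform law and by $k_\ell$. Harris's inequality
states that coordinatewise nonincreasing functions have nonnegative covariance under a product
measure. It applies to each component. Applied under the uniform law with $k_\ell$ as one factor,
it also shows that both functions have at least as large a mean under the second component. The
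law of total covariance now gives the claim.

The term $k=0$ in \eqref{bias} equals $\max\xi\cdot\operatorname{Var}_\pi(u)$. Under the second
component, $u$ converges in law to $e^{-(E_1+\dots+E_d)}$ as $\ell\to0$, with independent standard
exponential variables $E_i$. Hence $\operatorname{Var}_\pi(u)\ge1/C$ and $|\E U|\ge D/(CN)$ for
large $N$.

\emph{Conclusion.} By the Paley--Zygmund inequality, $\PP(|U|\ge D/(CN))\ge p_0$ for some $p_0>0$
independent of $a_0$. Choose $a_0$ so large that $\PP(\Omega_0^c)\le p_0/2$ and, in case (a), also
$D\le\varepsilon\sqrt N$. Then \eqref{second} gives
\[
\liminf\PP\big(\|\Z_{m,n}\|_{\F_c}\ge a_0^{-d}/C\big)\ge p_0/2.
\]
Since $\Z=0$, this proves (a) and (b). The final equivalence follows from Corollary \ref{col} and
from (a) applied along a subsequence.
\end{proof}

\end{document}
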